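# Permuted Predictors as a Check on False Selection in Nonparametric Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

One way to check a variable selection procedure is to append randomly permuted copies of the predictors and count how many are selected. We ask what this count says about the real irrelevant predictors when a varying-coefficient model is fitted by globally minimizing a group SCAD criterion. The predictors are standardized and time-invariant, and the penalty norm is weighted by the distribution of the observation times. For a fixed number of predictors, boundedly many visits per subject, and a growing spline basis, $B$ separately permuted copies of each predictor give a valid check. The limiting probability that some small penalty level selects an irrelevant predictor and at most $K$ copies is at most $(K+1)/(B+1)$ for every nonsingular predictor correlation matrix, and we find the exact worst case. If the predictors are permuted jointly, which preserves their correlations, this probability can be arbitrarily close to 1 for penalties that act like hard thresholding. The positive result holds because orthogonal designs are asymptotically least favorable for nonconvex selection of large groups. For Gaussian errors on a common time grid we prove finite-sample bounds of this kind, for fits that leave the relevant predictors unshrunk. They require no eigenvalue condition on the design, and their remainders depend logarithmically on the number of predictors.

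KEY WORDS: Best subset selection; Least favorable design; Longitudinal data; Pseudovariables; Šidák inequality.

## 1. INTRODUCTION

Suppose that subject $i$ has baseline predictors $x_{i1},\dots,x_{ip}$ and is measured at times $t_{i1},\dots,t_{iJ_i}\in[0,T]$. The varying-coefficient model is

$$
y_i(t_{ij})=\beta_0(t_{ij})+\sum_{k=1}^p x_{ik}\beta_k(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\dots,n. \tag{1}
$$

Wang, Li, and Huang (2008), henceforth WLH, selected the nonzero $\beta_k$ by applying the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001) to the norms of spline estimates. They proved selection consistency for penalty levels well above the noise level, and Cheng, Honda, Li, and Peng (2014) developed the approach in high dimensions. Such results do not cover a data-driven penalty level, which may overfit (Wang, Li, and Tsai 2007).

In their analysis of AIDS data, WLH added an empirical check. They appended 10 permuted copies of each of their three predictors and found that the copies were rarely selected. *If few copies are selected, may we conclude that no real irrelevant predictor is?* The copies are nearly uncorrelated with everything else, whereas the real predictors can be strongly dependent, so there is no exchangeability to appeal to.

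Artificial predictors have a long history. Wu, Boos, and Stefanski (2007) used them for tuning, under the working assumption that real and artificial irrelevant variables are selected equally often. Thomas, Hepp, Mayr, and Bischl (2017) stopped a boosting path at the first permuted variable. Weinstein, Barber, and Candès (2017) obtained guarantees for independent Gaussian predictors. For correlated predictors, Barber and Candès (2015) showed by simulation that a row-permuted design fails to control false discoveries along the lasso path. Their remedy, knockoffs, reproduces the dependence between the copies and the originals. It requires Gaussian errors and enough observations, or else knowledge of the predictor distribution (Dai and Barber 2016; Candès, Fan, Janson, and Lv 2018). We know of no earlier guarantee for plain permuted copies along a nonconvex regularization path under general dependence.

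The main obstacle is nonconvexity. The conditions for the oracle estimator to be a stationary point involve one irrelevant predictor at a time. For Gaussian scores, the inequalities of Šidák (1967) and Royen (2014) then show that independence is the worst case. A global minimizer, however, can admit a set of correlated predictors none of which would enter alone. Existing analyses use a union bound over subsets (Foster and George 1994; Zhang and Zhang 2012) or simulate a design-specific null distribution (Giacobino, Sardy, Diaz-Rodriguez, and Hengartner 2017; Fan, Shao, and Zhou 2018). At the penalty level where the copies begin to enter, the union bound diverges as the number of predictors grows.

In this article we show that Šidák's bound survives the search over all subsets, up to a remainder that vanishes as the effective dimension of each group grows. We deduce that separately permuted copies give a valid check when the relevant predictors escape shrinkage. We also show that jointly permuted copies, although they look more faithful to the data, can fail with probability near 1.

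Section 2 describes the procedure. Section 3 gives finite-sample bounds for Gaussian errors on a common grid, and Section 4 treats irregular longitudinal data with non-Gaussian errors and fixed $p$. Section 5 discusses limitations. The Appendix contains the proofs.

## 2. REGULARIZED ESTIMATION WITH PERMUTED COPIES

Let $S=\{k\ge1:\beta_k\ne0\}$, $s=|S|$, and $q=p-s\ge1$. Standardize the predictors so that $\sum_ix_{ik}=0$ and $\sum_ix_{ik}^2=n$. Over functions $g_k$ in a spline space $\mathcal G$ of dimension $L$, consider

$$
pl(g)=\frac1n\sum_{i=1}^n\frac1{J_i}\sum_{j=1}^{J_i}\Big\{y_i(t_{ij})-g_0(t_{ij})-\sum_{k\ge1} x_{ik}g_k(t_{ij})\Big\}^2+\sum_{k\ge1}p_\lambda(\|g_k\|), \tag{2}
$$

where $\|g\|^2=n^{-1}\sum_iJ_i^{-1}\sum_jg(t_{ij})^2$. In Section 4, where the times have density $f$, one may equally use $\|g\|^2=\int g^2f$.

We take $p_\lambda(u)=\lambda^2\rho(u/\lambda)$. The function $\rho$ is nondecreasing and lower semicontinuous, vanishes at 0, and equals a constant $\rho_\infty$ on some half-line $[a_0,\infty)$. Its threshold level (see Zhang and Zhang 2012),

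$$
b=\inf_{z>0}\frac{z^2+\rho(z)}{2z},
$$

is assumed positive. This class includes SCAD, the minimax concave penalty, and best subset selection. WLH use the norm $(\int g^2)^{1/2}$. For uniformly distributed times, their penalty corresponds to $\rho(z)=\rho_{\rm SCAD}(T^{1/2}z)$.

A *fit* is a global minimizer of (2). Fits exist because the penalty is lower semicontinuous and eventually constant. A fit *selects* $k$ if $\hat g_k\neq0$. It is *saturated* if $p_\lambda(\|\hat g_k\|)=\lambda^2\rho_\infty$ for all $k\in S$, so that no relevant predictor is shrunk. The *oracle estimator* is the least squares estimator that uses only the intercept and $S$.

We append $B$ copies of each predictor, obtained by permuting its values across subjects, and penalize them like the originals. The permutations are uniform and independent of the data. There are two natural schemes:

- *Separate permutation.* Each of the $Bp$ copies has its own independent permutation. This is how we read the check of WLH.
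- *Joint permutation.* Each of $B$ independent permutations is applied to all $p$ predictors.

Finally, let $\boldsymbol\phi(t)$ be an orthonormal basis of $\mathcal G$, for the grid norm in Section 3 and for $L_2(f)$ in Section 4. Define

$$
\mathbf z_i=\frac1{J_i}\sum_j\boldsymbol\phi(t_{ij})\varepsilon_i(t_{ij}),\qquad \Gamma=\operatorname{cov}(\mathbf z_i),\qquad
\nu=\frac{\operatorname{tr}\Gamma^2}{\|\Gamma\|_{\rm op}^2},\qquad
\tau(\lambda)=\frac{nb^2\lambda^2-\operatorname{tr}\Gamma}{(2\operatorname{tr}\Gamma^2)^{1/2}} .
$$

Here $\nu\le L$ is the effective dimension of the noise, and $\tau(\lambda)$ is the penalty level in standard units.

## 3. FINITE-SAMPLE BOUNDS ON A COMMON TIME GRID

We make the following assumptions:

(G1) All subjects are observed at the same times, and $\mathcal G$ has dimension $L$ on this grid.

(G2) The predictors are nonrandom. The error vectors are independent and identically distributed (iid) centered Gaussian vectors, and $\Gamma\ne0$.

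The predictors may be collinear, $p$ may exceed $n$, and the $\beta_k$ need not be smooth. Let $\Phi$ be the standard normal distribution function. Put $\ell=\log(3Bp\nu)$, with $B=1$ when no copies are used. In this section $C$ is an absolute constant.

**Theorem 1.** Suppose that (G1) and (G2) hold and that no copies are appended. For $\lambda>0$, let $\mathcal O_\lambda$ be the event that some saturated fit selects an irrelevant predictor.

a. For every design,
$$
P(\mathcal O_\lambda)\le 1-\Phi\{\tau(\lambda)\}^q+C(\ell^{11}/\nu)^{1/6}.
$$

b. If $S$ is empty and the predictors are orthogonal, then
$$
P(\mathcal O_\lambda)\ge 1-\Phi\{\tau(\lambda)\}^q-C(\ell^{11}/\nu)^{1/6}.
$$

Thus orthogonal designs are asymptotically least favorable when $\nu\to\infty$ and $\log p=o(\nu^{1/11})$. For best subset selection, $\mathcal O_\lambda$ is the event that a selected model strictly contains $S$. To compare with the union bound, fix the value of $q\{1-\Phi(\tau)\}$. In the normal approximation, pairs alone contribute $\binom q2\{1-\Phi(\sqrt2\tau)\}\asymp(\log q)^{1/2}$ to that bound.

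For iid errors $\nu=L$. More generally, $\nu\asymp L$ if the error covariance matrix has a bounded condition number.

**Theorem 2.** Suppose that (G1) and (G2) hold, that $|x_{ik}|\le M$, and that separately permuted copies are appended. Let $r\ge1$. The probability that, for some $\lambda>0$, a saturated fit selects between 1 and $r$ irrelevant predictors and no copy is at most

$$
\frac q{q+Bp}+C\Big\{(\ell^{11}/\nu)^{1/6}+M(r+s)\,\ell\,(L/n)^{1/2}\Big\}.
$$

The leading term is at most $1/(B+1)$. The bound is simultaneous in $\lambda$, so it applies however $\lambda$ is chosen. Using it requires no estimate of $\Gamma$.

*Remark.* Saturation cannot simply be dropped from a statement about all designs. If an irrelevant predictor duplicates a strong relevant one, then some fit selects it. In the next section saturation is a conclusion rather than a restriction.

## 4. LARGE-SAMPLE PROPERTIES FOR IRREGULAR LONGITUDINAL DATA

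Now let $p$, $B$, the coefficient functions, and the data distribution be fixed. We assume the following:

(C1) Subjects are iid, and $J_i\ge1$ is bounded. Given $J_i$, the times are iid with a density $f$ bounded away from 0 and infinity on $[0,T]$.

(C2) Before standardization, the predictor vector is bounded and has a nonsingular correlation matrix $R$. It is independent of $J_i$, the times, and the errors.

(C3) Given $J_i$ and the times, the errors have mean 0 and uniformly bounded third absolute moments. Their covariance matrix is at least $\sigma^2I$ for some $\sigma>0$.

(C4) The splines have fixed degree and equally spaced knots, $L\to\infty$, and $L^{7/2}/n\to0$. Moreover, $\inf_{g\in\mathcal G}\|\beta_k-g\|_{L_2}=o(L^{-1/2})$ for $0\le k\le p$.

Condition (C3) allows an arbitrarily correlated error process plus measurement error. Condition (C4) holds for Lipschitz coefficients with $L\asymp n^{1/5}$.

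Fix $\bar\lambda_n\to0$ with $\bar\lambda_n(n/L)^{1/2}\to\infty$. For $0\le K<Bp$, define

$$
\mathcal U_K=\{\text{for some }\lambda\le\bar\lambda_n,\text{ a fit selects an irrelevant predictor and at most }K\text{ copies}\}.
$$

**Theorem 3.** Suppose that (C1)–(C4) hold and that separately permuted copies are appended.

a. With probability approaching 1, every fit with $\lambda\le\bar\lambda_n$ is saturated.

b. For every $R$,
$$
\limsup_{n\to\infty}P(\mathcal U_K)\le1-\binom{Bp}{K+1}\Big/\binom{Bp+q}{K+1}\le\frac{K+1}{B+1}. \tag{3}
$$

c. If $R=I$, then $P(\mathcal U_K)$ converges to the middle expression in (3).

In particular, outside an event of limiting probability at most $q/(q+Bp)$, every fit with $\lambda\le\bar\lambda_n$ that selects no copy equals the oracle estimator. This covers a penalty level chosen in that range by cross-validation, or by stopping just before the first copy enters. With 10 copies of each predictor, as in WLH, the bound is at most $1/11$.

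The next result concerns penalties with $b^2=\rho_\infty$, for which a single predictor enters as it would under hard thresholding. Best subset selection has this property. So does the penalty of WLH with uniform times whenever $T\ge2(a+1)$, where $a$ is the SCAD shape parameter. For $a=3.7$ the requirement is $T\ge9.4$.

**Theorem 4.** Suppose that $b^2=\rho_\infty$ and that jointly permuted copies are appended. For every $B$ and $\epsilon>0$, there exist $p$ and a predictor distribution satisfying (C2) such that, under (C1)–(C4) with $S=\{1\}$,

$$
\liminf_{n\to\infty}P(\mathcal U_0)\ge1-\epsilon .
$$

In the example, all predictors share one dominant factor, which is itself the relevant predictor. Fitting it removes the factor from the real irrelevant predictors and leaves them orthogonal, the least favorable configuration. Jointly permuted copies keep their common factor and therefore enter too late.

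## 5. DISCUSSION

In the settings studied here, separately permuted copies are valid because they reproduce the worst possible dependence among irrelevant predictors. The growing basis is what makes the argument work. The reductions in the residual sum of squares become jointly Gaussian, and their covariances are smallest for an orthogonal design.

The results have several limitations. They concern global minimizers, time-invariant predictors,and a nonrandom basis dimension. The exponents in Theorems 1 and 2 were not optimized, and those bounds are not numerically informative at the small values of $L$ common in applications. We have not studied that range by simulation.

Our results also do not cover densely observed data with a subject-level random curve, because $\nu$ then stays bounded. We conjecture that the underlying inequality is exact for every $\Gamma$. In its simplest form, with $P_A$ the projection onto the span of the predictors in $A$ and $\xi$ a standard normal vector, it would state that

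$$
P\{|P_A\xi|^2\le t|A|\text{ for all }A\subseteq\{1,\dots,q\}\}\ge P(\chi_1^2\le t)^q .
$$

We have not proved this.

## APPENDIX: PROOFS

### A.1 Reduction to the Irrelevant Predictors

Give data arrays the norm $|y|_n^2=n^{-1}\sum_iJ_i^{-1}\sum_jy_{ij}^2$. Let $pl^S$ be (2) with each penalty on $S$ replaced by $\lambda^2\rho_\infty$. Then $pl\le pl^S$, with equality at saturated points, so a saturated fit also minimizes $pl^S$. Profiling out the intercept and $S$, we see that its remaining components minimize

$$
\Big|e-\sum_kU_kg_k\Big|_n^2+\sum_kp_\lambda(\|g_k\|). \tag{A.1}
$$

Here $k$ ranges over irrelevant predictors and copies, and $e$ is the oracle residual. The array $U_kg$ is the residual of $\{x_{ik}g(t_{ij})\}$ after projection on the oracle model.

Let $\chi_A$ be the length of the projection of $e$ on $\sum_{k\in A}\operatorname{range}(U_k)$, and write $\chi_k=\chi_{\{k\}}$. Sets $A$ are always nonempty.

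### A.2 Useful Lemmas

The first lemma holds for any $e$ and any linear maps $U_k$. Part a adapts to groups the device behind the exact $\ell_0$ relaxation of Soubies, Blanc-Féraud, and Aubert (2015).

**Lemma A.1.**

a. Suppose that $\kappa\ge1$ and $|U_kg|_n\le\kappa\|g\|$ for all $k$ and $g$. If $b\lambda>\kappa\max_A\chi_A/|A|^{1/2}$, then zero is the only minimizer of (A.1).

b. Suppose that $0<\kappa\le1$ and, for some $k$, $|U_kg|_n\ge\kappa\|g\|$ for all $g$. If $b\lambda<\kappa\chi_k$, then zero is not a minimizer.

c. If $\rho_\infty\lambda^2<\chi_k^2$ for some $k$, then zero is not a minimizer.

*Proof.* Let $h_c(u)=c^2-(c-u)_+^2$. The definition of $b$ gives $p_\lambda(u)\ge2b\lambda u-u^2$, and monotonicity then gives $p_\lambda\ge h_{b\lambda}$.

Choose $c>0$ with $\max_A\chi_A/|A|^{1/2}\le c<b\lambda/\kappa$, and put $v_k=U_kg_k$. If $g_k\ne0$, then

$$
p_\lambda(\|g_k\|)>h_{c\kappa}(\|g_k\|)\ge h_{c\kappa}(|v_k|_n/\kappa)=\kappa^2h_c(|v_k|_n/\kappa^2)\ge h_c(|v_k|_n),
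$$

where the last step uses concavity. Hence at a nonzero point, (A.1) strictly exceeds

$$
F(v)=\Big|e-\sum_kv_k\Big|_n^2+\sum_kh_c(|v_k|_n).
$$

Fix the direction of $v_k$ and all other components. Then $F$ is affine in $|v_k|_n\in[0,c]$, because the quadratic terms cancel. We can therefore move each length in $(0,c)$ to an endpoint without increasing $F$. If $A$ is the resulting support, then $F\ge|e|_n^2-\chi_A^2+c^2|A|\ge|e|_n^2$. An empty support gives $F=|e|_n^2$. This proves part a.

For part b, take $U_kg_k$ of length $\kappa\lambda z$ in the direction of the projection of $e$. Then $\|g_k\|\le\lambda z$, and (A.1) changes from its value at zero by at most $\lambda^2\{z^2+\rho(z)-2z\kappa\chi_k/\lambda\}$. This is negative for some $z$. For part c, use the least squares estimate for group $k$. ∎

The second lemma is a Gaussian interpolation bound of the kind used by Chernozhukov, Chetverikov, and Kato (2015) and Koike (2019). We use the tail bound of Laurent and Massart (2000): for symmetric $H$ and standard normal $\xi$,

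$$
P\{\xi^TH\xi-\operatorname{tr}H>2\|H\|_Fx^{1/2}+2\|H\|_{\rm op}x\}\le e^{-x}. \tag{A.2}
$$

Their moment generating function argument applies to eigenvalues of either sign.

**Lemma A.2.** Let $W_\alpha=c_\alpha+\xi^TH_\alpha\xi-\operatorname{tr}H_\alpha$, where $\alpha$ takes at most $e^D$ values and $1\le D\le\nu$. Suppose that the $H_\alpha$ are symmetric, with $\|H_\alpha\|_F\le1$ and $\|H_\alpha\|_{\rm op}\le\nu^{-1/2}$. Let $G$ be a Gaussian vector with the same mean as $W$, whose covariances differ from those of $W$ by at most $(D/\nu)^{1/2}$. For nonempty index sets $\mathcal I,\mathcal I'$ and $h>0$,

$$
P\Big(\max_{\mathcal I}W_\alpha\ge\max_{\mathcal I'}W_\alpha\Big)\le P\Big(\max_{\mathcal I}G_\alpha\ge\max_{\mathcal I'}G_\alpha-3h\Big)+CD^{3/2}\nu^{-1/2}h^{-2}.
$$

*Proof.* The function $m_{\mathcal I}(w)=(h/D)\log\sum_{\mathcal I}e^{Dw_\alpha/h}$ exceeds $\max_{\mathcal I}w_\alpha$ by an amount in $[0,h]$. Let $\psi$ be a smooth nondecreasing function equal to 0 below $-2$ and to 1 above $-1$. Put $F=\psi\{(m_{\mathcal I}-m_{\mathcal I'})/h\}$.

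The first probability is at most $EF(W)$, and the second is at least $EF(G)$. Differentiation gives $\sum_{\alpha,\alpha'}|\partial_{\alpha\alpha'}F|\le CD/h^2$.

Take $G$ independent of $\xi$, and let $X_t=c+t^{1/2}(W-c)+(1-t)^{1/2}(G-c)$. Gaussian integration by parts gives $E\{(\xi^TH\xi-\operatorname{tr}H)u(\xi)\}=E\{(H\xi)^T\nabla u(\xi)\}$. Hence

$$
\frac d{dt}EF(X_t)=\frac12\sum_{\alpha,\alpha'}E\big[\partial_{\alpha\alpha'}F(X_t)\{2\xi^TH_\alpha H_{\alpha'}\xi-\operatorname{cov}(G_\alpha,G_{\alpha'})\}\big].
$$

The quadratic form in braces has mean $\operatorname{cov}(W_\alpha,W_{\alpha'})$. Its symmetrized matrix has Frobenius norm at most $2\nu^{-1/2}$ and operator norm at most $2/\nu$. By (A.2) and a union bound, the expected maximum absolute value of the braces is at most $C(D/\nu)^{1/2}$. Integrating over $t$ finishes the proof. ∎

Let $\mathcal M_q$ denote the maximum of $q$ independent standard normal variables.

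**Lemma A.3.** Given $q$ vectors, let $A$ range over a collection of linearly independent subsets of them, and let $P_A$ project onto the span of $A$. Let $(G_A)$ be centered Gaussian with

$$
\operatorname{cov}(G_A,G_{A'})=\frac{\operatorname{tr}(P_AP_{A'})}{|A||A'|}. \tag{A.3}
$$

Then $\max_AG_A$ is stochastically no larger than $\mathcal M_q$. Moreover, the density of $\mathcal M_q$ is at most $C\{\log(eq)\}^{1/2}$.

*Proof.* Let $G^0_A$ be the average over $k\in A$ of independent standard normal variables. Both $G_A$ and $G_A^0$ have variance $1/|A|$. The ranges of $P_A$ and $P_{A'}$ share a subspace of dimension $|A\cap A'|$, so $\operatorname{tr}(P_AP_{A'})\ge|A\cap A'|$. Thus every covariance of $G$ is at least the corresponding covariance of $G^0$. By the inequality of Slepian (1962), $\max G_A$ is stochastically no larger than $\max G_A^0$, which is at most $\mathcal M_q$.

The density of $\mathcal M_q$ is $q\Phi^{q-1}\Phi'$. For $x\ge(2\log q)^{1/2}$ it is at most 1. For smaller $x$, use $q\Phi^{q-1}(1-\Phi)\le1$ and $\Phi'(x)\le C(1+x_+)\{1-\Phi(x)\}$. ∎

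### A.3 Proof of Theorem 1

Write $\Delta=(\ell^{11}/\nu)^{1/6}$. By enlarging $C$, we may assume that $\Delta$ is below a small absolute constant. Note that $e^{-\ell}\le\Delta$.

Let $P_0$ project $\mathbb R^n$ onto the constant vector and the relevant predictors, and put $a_k=(I-P_0)x_k$. On a common grid, $U_kg=\{a_{ik}g(t_j)\}$, so

$$
|U_kg|_n=n^{-1/2}|a_k|\,\|g\|\le\|g\| .
$$

Let $P_A$ project onto the span of $\{a_k:k\in A\}$. It annihilates the mean of the response at every time point. Hence $n\chi_A^2=\|P_AZ\|_F^2$, where $Z$ has rows $\mathbf z_i^T$. Define

$$
W_A=\frac{n\chi_A^2/|A|-\operatorname{tr}\Gamma}{(2\operatorname{tr}\Gamma^2)^{1/2}},\qquad W^*=\max_{A\subseteq S^c}W_A, \tag{A.4}
$$

where $S^c$ is the set of real irrelevant predictors.

If all $a_k$ vanish, part a is immediate from Lemma A.1. Otherwise we may restrict the maximum to linearly independent sets, since a dependent set is dominated by a basis of its span. For independent $A$, $W_A$ is a centered quadratic form in a standard normal vector, with matrix $P_A\otimes\Gamma/\{|A|(2\operatorname{tr}\Gamma^2)^{1/2}\}$. These matrices satisfy the norm bounds of Lemma A.2, and the covariances are (A.3).

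We first remove the large sets. Let $k_0=\lceil\ell^2\rceil$ and suppose that $q>k_0$. Put

$$
x_0=\log(e^2q/k_0),\qquad \tau_0=(2x_0)^{1/2}+x_0(2/\nu)^{1/2}.
$$

For each $k>k_0$, apply (A.2) with $x=k\log(e^2q/k)$ to the at most $(eq/k)^k$ sets of size $k$. This gives

$$
P\Big(\max_{|A|>k_0}W_A>\tau_0\Big)\le\sum_{k>k_0}e^{-k}\le e^{-\ell}.
$$

Since $x_0\le3\ell$ and $\ell^3\le\nu$, we have $\tau_0^2\le2x_0+C$. The normal tail estimate then gives $q\{1-\Phi(\tau_0)\}\ge c\,k_0\ell^{-1/2}$ for an absolute constant $c>0$. Therefore $P(\mathcal M_q<\tau_0)\le\exp(-c\ell^{3/2})\le Ce^{-\ell}$.

Let $\overline W$ be the maximum of $\tau_0$ and the $W_A$ with $|A|\le k_0$. Define $\overline G$ likewise from the Gaussian vector in (A.3). If $q\le k_0$, omit $\tau_0$ from both. The preceding bounds and Lemma A.3 give, for all $x$,

$$
P(W^*>\overline W)\le e^{-\ell},\qquad P(\overline G\ge x)\le P(\mathcal M_q\ge x)+Ce^{-\ell}. \tag{A.5}
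$$

Lemma A.1a with $\kappa=1$ shows that $\mathcal O_\lambda$ implies $W^*\ge\tau(\lambda)$. Apply Lemma A.2 to $\overline W$ and $\tau(\lambda)$, treating constants as coordinates with $H_\alpha=0$. We may take $D=C\ell^3$ and $h=\ell^{4/3}\nu^{-1/6}$, which makes the remainder at most $C\Delta$. Thus

$$
P(\mathcal O_\lambda)\le P\{\mathcal M_q\ge\tau(\lambda)-3h\}+C\Delta .
$$

Since $h\ell^{1/2}=\Delta$, part a follows from the density bound in Lemma A.3.

In part b, $|U_kg|_n=\|g\|$ and every fit is saturated. By Lemma A.1b, $\mathcal O_\lambda$ occurs unless $\tau(\lambda)\ge\max_kW_k$. The $W_k$ are uncorrelated, so Lemmas A.2 and A.3 bound the probability of this exception by $\Phi\{\tau(\lambda)\}^q+C\Delta$. ∎

### A.4 Proof of Theorem 2

We may assume that both remainder terms in the theorem are below a small absolute constant. Let $N=Bp$, and write $\tilde x_1,\dots,\tilde x_N$ for the copies.

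*Step 1: The copies are nearly orthogonal to the other columns.* For a fixed unit vector $w$,

$$
P(|w^T\tilde x_j|>z)\le2\exp\{-z^2/(32M^2)\}. \tag{A.6}
$$

To see this, reveal the entries of $\tilde x_j$ in decreasing order of $|w_i|$. The $i$th martingale increment is $w_i-\bar w_{>i}$ times the conditionally centered entry, where $\bar w_{>i}$ is the mean of the remaining weights. It is bounded by $4M|w_i|$, so Azuma's inequality applies.

The unit sphere of a $d$-dimensional subspace has a $1/2$-net of size at most $5^d$. By (A.6), the squared length of the projection of $\tilde x_j$ on that subspace is at most $CM^2(d+x)$, with probability at least $1-2e^{-x}$.

Let $u_j$ be the unit vector along $(I-P_0)\tilde x_j$. Apply the projection bound to $P_0$ with $x=3\ell$, and to every $P_A$, $A\subseteq S^c$, with $x=3|A|\ell$. Apply it also, conditionally, to the span of each $u_{j'}$, $j'\ne j$, with $x=3\ell$. For $\eta=CM^2\ell/n$, with probability at least $1-Ce^{-\ell}$,

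$$
\frac{|(I-P_0)\tilde x_j|^2}n\ge1-(s+1)\eta\ge\frac12,\qquad |P_Au_j|^2\le\eta|A|,\qquad (u_j^Tu_{j'})^2\le\eta \tag{A.7}
$$

for all $j$, $j'\ne j$, and $A\subseteq S^c$. Our smallness assumption also gives $\eta\le1/\nu$. From now on, condition on permutations satisfying (A.7).

*Step 2: A necessary condition for the event in the theorem.* Suppose that a saturated fit selects no copy and selects the set $A\subseteq S^c$, where $1\le|A|\le r$. Put

$$
\chi^*=\max_{A'\subseteq S^c}\chi_{A'}/|A'|^{1/2},\qquad V=\sum_{k\in A}U_k\hat g_k .
$$

Lemma A.1a, applied to the real irrelevant predictors, gives $b\lambda\le\chi^*$. Comparison with zero in (A.1) gives $|e-V|_n\le|e|_n$, so $|V|_n\le2\chi_A\le2r^{1/2}\chi^*$.

Write $\tilde\chi_j$ and $\widetilde W_j$ for the singleton statistics of copy $j$. By (A.7), the projection of $V$ on the range associated with that copy has length at most $(\eta r)^{1/2}|V|_n$. Zero minimizes the one-group problem for copy $j$ with response $e-V$. Lemma A.1b therefore gives

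$$
\chi^*\ge b\lambda\ge\{1-(s+1)\eta\}^{1/2}(\tilde\chi_j-2r\eta^{1/2}\chi^*).
$$

Consequently $\chi^{*2}\ge(1-\theta)\max_j\tilde\chi_j^2$, where $\theta=C(r+s)\eta^{1/2}$.

By (A.2), $n\max_j\tilde\chi_j^2\le2\operatorname{tr}\Gamma$ with probability at least $1-e^{-\ell}$. Also $\operatorname{tr}\Gamma\le(L\operatorname{tr}\Gamma^2)^{1/2}$. Outside this exceptional event, the event in the theorem thus implies

$$
W^*\ge\max_j\widetilde W_j-\delta,\qquad\delta=\theta(2L)^{1/2}.
$$

*Step 3: Gaussian comparison.* By (A.7), $\operatorname{cov}(W_A,\widetilde W_j)$ and $\operatorname{cov}(\widetilde W_j,\widetilde W_{j'})$, $j\ne j'$, lie in $[0,\eta]$. In Lemma A.2 we may therefore represent the copies by independent standard normal variables, independent of $(G_A)$. Let $\mathcal M'_N$ be their maximum. With $D$ and $h$ as before, (A.5) gives

$$
\begin{aligned}
P\Big(W^*\ge\max_j\widetilde W_j-\delta\Big)
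&\le P(\mathcal M_q\ge\mathcal M_N'-\delta-3h)+C\Delta\\
&\le\frac q{q+N}+C(\delta\ell^{1/2}+\Delta).
\end{aligned}
$$

The last step uses exchangeability and the density bound. Finally, $\delta\ell^{1/2}\le CM(r+s)\ell(L/n)^{1/2}$. ∎

### A.5 Approximation for Irregular Designs

Partition the columns in (A.1) into *blocks*. The real irrelevant predictors form one block. Under separate permutation, each copy is a block. Under joint permutation, the copies sharing a permutation form a block.

Let $\mathbf v_i$ collect 1, the predictors, and their copies for subject $i$, and put $\hat\Sigma=n^{-1}\sum_i\mathbf v_i\mathbf v_i^T$. By (C2) and (A.6), $\hat\Sigma=\Sigma+O_p(n^{-1/2})$. Here $\Sigma=\operatorname{diag}(1,R,I)$ under separate permutation, and $\Sigma=\operatorname{diag}(1,R,\dots,R)$ under joint permutation.

Residualize the columns of $\Sigma^{1/2}$ on those for the intercept and $S$. Let $P_A$ now project onto the span of the residualized columns in $A$. Define $W_A$ by (A.4), and for a block $\mathcal B$ put $W^*_{\mathcal B}=\max_{A\subseteq\mathcal B}W_A$.

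**Lemma A.4.** Under (C1)–(C4), the following hold for either permutation scheme.

a. With probability approaching 1, all fits with $\lambda\le\bar\lambda_n$ are saturated.

b. The vector $(W_A)$ converges in distribution to the Gaussian vector in (A.3). Its subvectors for different blocks are independent in the limit.

c. Fix $\epsilon>0$. With probability approaching 1, the following statements hold for all blocks $\mathcal B$ and all fits with $\lambda\le\bar\lambda_n$:

- (i) If $\tau(\lambda)\ge W^*_{\mathcal B}+\epsilon$, then nothing in $\mathcal B$ is selected.
- (ii) Let $k\in\mathcal B$, and suppose that $k$ is a copy, or $R=I$, or $b^2=\rho_\infty$. If $\tau(\lambda)\le W_k-\epsilon$, then something in $\mathcal B$ is selected.

*Proof.* Condition on the $\mathbf v_i$. With probability approaching 1, they are uniformly bounded and $\hat\Sigma$ is close to $\Sigma$. The times and errors remain iid across subjects. The inverse inequality for piecewise polynomials gives $\sup_t|\boldsymbol\phi(t)|^2\le CL$.

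The Gram matrix of the expanded regression is

$$
\hat Q=\frac1n\sum_i\mathbf v_i\mathbf v_i^T\otimes\frac1{J_i}\sum_j\boldsymbol\phi(t_{ij})\boldsymbol\phi(t_{ij})^T .
$$

Its conditional mean is $\hat\Sigma\otimes I$, and its expected squared Frobenius distance from that mean is $O(L^2/n)$. Hence

$$
\|\hat Q-\Sigma\otimes I\|_{\rm op}=O_p(Ln^{-1/2})=o_p(L^{-1/2}). \tag{A.8}
$$

In particular, the two norms allowed in Section 2 agree on $\mathcal G$ up to a factor $1+o_p(L^{-1/2})$.

Let $\beta^*$ be the $L_2(f)$ projection on $\mathcal G$ of the coefficient functions for the standardized predictors. The vector of inner products between the expanded regressors and the residuals at $\beta^*$, multiplied by $n^{1/2}$, is

$$
\mathbf Z=n^{-1/2}\sum_i\mathbf v_i\otimes\mathbf z_i+\mathbf Z',
$$

where $\mathbf Z'$ comes from $\beta-\beta^*$. Its summands are independent and, by the projection property, centered. Thus $E|\mathbf Z'|^2\le CL\cdot o(L^{-1})=o(1)$.

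By (C1) and (C3), the eigenvalues of $\Gamma$ are bounded away from 0 and infinity, and $E|\mathbf z_i|^3\le CL^{3/2}$. In particular, $|\mathbf Z|^2=O_p(L)$.

For part a, the inequality $pl(\hat g)\le pl(\beta^*)$ and (A.8) give

$$
\sum_k\|\hat g_k-\beta_k^*\|=O_p\{(L/n)^{1/2}+\bar\lambda_n\}=o_p(1),
$$

uniformly over the fits in question. The norms of the relevant $\beta_k^*$ are bounded away from 0, so $\|\hat g_k\|\ge a_0\lambda$ on $S$ with probability approaching 1.

For part b, put $\zeta=n^{-1/2}\sum_i\hat\Sigma^{-1/2}\mathbf v_i\otimes\mathbf z_i$. Its conditional covariance is $I\otimes\Gamma$, and $|\mathbf Z-(\Sigma^{1/2}\otimes I)\zeta|=o_p(1)$. The quantity $n\chi_A^2$ is a difference of two forms $\mathbf Z_E^T\hat Q_{EE}^{-1}\mathbf Z_E$, where $E$ is the oracle model with and without $A$. By (A.8),

$$
n\chi_A^2=|(P_A\otimes I)\zeta|^2+o_p(L^{1/2}). \tag{A.9}
$$

We use the following theorem of Raič (2019). Suppose that independent centered vectors $X_i\in\mathbb R^d$ have covariances summing to $I$. Then the probability that their sum lies in a measurable convex set differs from the standard normal probability by at most $(42d^{1/4}+16)\sum_iE|X_i|^3$.

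After whitening $\zeta$, this bound is $O(L^{7/4}n^{-1/2})=o(1)$. The joint distribution function of the quadratic forms in (A.9) involves only convex sets, so we may take $\zeta$ to be Gaussian. The forms then become $\sum_l\mu_l|P_A\xi_l|^2$, where the $\mu_l$ are the eigenvalues of $\Gamma$ and the $\xi_l$ are iid standard normal vectors. Lyapunov's theorem gives the limit (A.3). Projections belonging to different blocks are orthogonal, which gives independence.

For part c, work on the event in part a. By (A.8), the Gram matrix of the $U_k$ is within $o_p(L^{-1/2})$ of $\Sigma'\otimes I$, where the Schur complement $\Sigma'$ is nonsingular and block diagonal. Comparison with zero in (A.1) gives $\sum_k\|\hat g_k\|=O_p\{(L/n)^{1/2}\}$ for the components appearing there, uniformly in $\lambda$.

The components in $\mathcal B$ minimize (A.1) for that block alone, with the fitted contribution of the other blocks subtracted from $e$. The projection of that contribution on the range of $\mathcal B$ has length

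$$
o_p(L^{-1/2})\,O_p\{(L/n)^{1/2}\}=o_p(n^{-1/2}).
$$

So each $\chi_A$, $A\subseteq\mathcal B$, changes by $o_p(n^{-1/2})$.

Lemma A.1a applies with $\kappa=1+o_p(L^{-1/2})$. Lemma A.1b applies with $\kappa=1-o_p(L^{-1/2})$ whenever $\Sigma'_{kk}=1$, which holds for copies and when $R=I$. If $b^2=\rho_\infty$, use Lemma A.1c instead. Since $\operatorname{tr}\Gamma\asymp\operatorname{tr}\Gamma^2\asymp L$, all these perturbations are $o_p(1)$ on the scale of $\tau$ and $W$. This proves (i) and (ii). ∎

### A.6 Proof of Theorem 3

Part a is Lemma A.4a.

Let $\widetilde W_{(K+1)}$ be the $(K+1)$st largest statistic among the $N=Bp$ copies. Work on the event of Lemma A.4c. If a fit selects an irrelevant predictor, then $\tau(\lambda)<W^*+\epsilon$. If it selects at most $K$ copies, then $\widetilde W_{(K+1)}<\tau(\lambda)+\epsilon$. Hence

$$
P(\mathcal U_K)\le P(W^*>\widetilde W_{(K+1)}-2\epsilon)+o(1).
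$$

In the limit, the statistics of the copies are iid standard normal and independent of $W^*$. By Lemma A.3, the limit of $W^*$ is stochastically no larger than $\mathcal M_q$. Let $\epsilon\downarrow0$. The bound becomes the probability that, among $N+q$ iid continuous variables, the largest $K+1$ include one of $q$ specified variables. This is the middle expression in (3). It is at most $(K+1)q/(N+q)\le(K+1)/(B+1)$, which proves part b.

For part c, suppose that $\max_{k\in S^c}W_k>\widetilde W_{(K+1)}+2\epsilon$. Choose $\lambda$ with $\tau(\lambda)=\widetilde W_{(K+1)}+\epsilon$. This $\lambda$ is of order $(L/n)^{1/2}$, so it lies in $(0,\bar\lambda_n]$ with probability approaching 1. By Lemma A.4c, its fits select an irrelevant predictor and at most $K$ copies. When $R=I$, all $N+q$ singleton statistics are asymptotically iid. Letting $\epsilon\downarrow0$ gives the matching lower bound. ∎

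### A.7 Proof of Theorem 4

Let $e_1,\dots,e_p$ be independent random signs. For $0<\vartheta<1$, put

$$
x_1=e_1,\qquad x_k=(1-\vartheta^2)^{1/2}e_1+\vartheta e_k,\quad k\ge2 .
$$

This distribution satisfies (C2). After residualizing on $x_1$, the irrelevant predictors are uncorrelated. Their singleton statistics therefore converge to $p-1$ independent standard normal variables.

To describe one block of copies, identify the $e_k$ with the coordinate vectors of $\mathbb R^p$. Let $P_A^\vartheta$ project onto the span of $\{x_k:k\in A\}$. The limiting statistics of the block can be written as

$$
G_A^\vartheta=\operatorname{tr}(P_A^\vartheta H)/|A| .
$$

Here $H$ is symmetric, with independent centered normal entries of variance 1 on the diagonal and $1/2$ above it. For any fixed $t$, apply Lemma A.4 at the level $\tau(\lambda)=t$ and let its $\epsilon$ decrease to 0. This gives

$$
\liminf_{n\to\infty}P(\mathcal U_0)\ge1-\Phi(t)^{p-1}-B\,P\Big(\max_AG_A^\vartheta\ge t\Big). \tag{A.10}
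$$

As $\vartheta\downarrow0$, we have $P_A^\vartheta\to e_1e_1^T+P_A'$, where $P'_A$ is a projection of rank $|A|-1$. Its range is spanned by the $e_k$, $k\in A\setminus\{1\}$, if $1\in A$, and by the differences $e_k-e_{k'}$, $k,k'\in A$, otherwise. The limit of $|A|G_A^\vartheta$ is therefore $H_{11}$ plus a centered normal variable of variance $|A|-1$.

Let $t>0$. On the event $H_{11}\le t/4$, no singleton reaches $t$ in the limit. A set of size $k\ge2$ does so only if its second summand is at least $(k-1/4)t$. Since $(k-1/4)^2\ge(k-1)(k+1/2)$,

$$
\begin{aligned}
\limsup_{\vartheta\downarrow0}P\Big(\max_AG_A^\vartheta\ge t\Big)
&\le1-\Phi(t/4)+\sum_{k\ge2}\frac{p^k}{k!}e^{-(k+1/2)t^2/2}\\
&\le1-\Phi(t/4)+\exp\big(-t^2/4+pe^{-t^2/2}\big).
\end{aligned}
$$

Take $t^2=2\log p-\frac32\log\log p$. Then $pe^{-t^2/2}=(\log p)^{3/4}$, so the last bound tends to 0 as $p\to\infty$. Also $p\{1-\Phi(t)\}\asymp(\log p)^{1/4}\to\infty$, so $\Phi(t)^{p-1}\to0$. Choosing $p$ large and then $\vartheta$ small in (A.10) proves the theorem.

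It remains to verify the statement about SCAD made before the theorem. For SCAD, $\rho_\infty=(a+1)/2$. Taking $z=\rho_\infty^{1/2}$ in the definition of $b$ shows that $b^2\le\rho_\infty$. The function

$$
\rho_{\rm SCAD}(u)-u+\frac{u^2}{2(a+1)}
$$

vanishes at $0$ and $a+1$. It first increases and then decreases between these points, and it increases beyond them, so it is nonnegative. If $T\ge4\rho_\infty$, it follows that

$$
\rho(z)\ge\rho_{\rm SCAD}(2\rho_\infty^{1/2}z)\ge2\rho_\infty^{1/2}z-z^2 .
$$

Hence $b^2=\rho_\infty$. ∎
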